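# Minimax properties of subcompositionally coherent density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subcompositional coherence, the founding principle of log-ratio analysis, requires that inference about some parts of a composition be the same whether or not the other parts were recorded. This paper determines what the principle costs in density estimation. Over $\beta$-Hölder balls of large enough radius on the $d$-dimensional simplex, the smallest $L^p$ risk among all coherent estimators, linear or not, has order $n^{-\gamma/(d+2\gamma)}$ with $\gamma=\min(\beta,2)$ when $p<2$. When $p=2$, the same holds with $\gamma=\min(\beta,1)$, up to logarithmic factors if $\beta\ge1$. When $p>2$, the order is $1/\ln n$. The Dirichlet kernel estimator therefore outperforms every coherent method under squared error as soon as $\beta>1$. Moreover, every coherent estimator has an implicit deterministic bandwidth, common to all dimensions, which rules out adaptation. A similar barrier is established for copula density estimators that commute with marginalization.

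## 1. Introduction

A composition with $D=d+1$ parts is a vector $(s_1,\dots,s_D)$ of positive proportions with sum $1$. It is identified with an interior point of the simplex
$$
\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\}.
$$
Keeping at least two of the parts, in any order, and dividing them by their sum yields a subcomposition. Because the list of parts measured in a study is largely a matter of convention, Aitchison [1] required that two analysts reach the same conclusions about the parts they have in common. This principle, called subcompositional coherence, is the main justification for log-ratio methods. Whether it should be imposed exactly is still debated [7, 11, 12, 21]. Its cost in terms of risk does not seem to have been determined.

Density estimation is a natural test case. Aitchison and Lauder [2] proposed two kernel methods. The first smooths log-ratios with a Gaussian kernel and is coherent when the bandwidth is fixed; see also [6]. The second uses Dirichlet kernels and is not coherent. For the version of the latter studied in [19], Bertin et al. [4] proved that the minimax rate is attained when $p\in[1,3)$ and $\beta\in(0,2]$, and that it is missed when $\beta>2$ or $p\ge4$. Related results for Beta and gamma kernels appear in [5] and [18].

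Each of those negative results concerns one linear estimator. It is also classical that nonnegative convolution kernels cannot exploit more than two derivatives, but nonlinear corrections remove that limitation [24]. The question studied here is whether any coherent method, however complicated, can be minimax.

Fix the sample size $n$. A *procedure* assigns, for every $d\ge1$ and every sample $X_1,\dots,X_n$ in the interior of $\mathcal S_d$, a probability density $f_n$ on $\mathcal S_d$, in a jointly measurable way. The procedure is *coherent* if, for every sample and every subcomposition map $\pi$, the image under $\pi$ of the estimate computed from $X_1,\dots,X_n$ is the estimate computed from $\pi(X_1),\dots,\pi(X_n)$. Reorderings count as subcompositions, so this includes Aitchison's requirement of permutation invariance. Nothing else is assumed.

The framework is that of [4]. With $m=\lceil\beta\rceil-1$, let $\Sigma(d,\beta,L)$ be the set of densities on $\mathcal S_d$ whose partial derivatives of order $m$ are $(\beta-m)$-Hölder with constant $L$ for the norm $\|\cdot\|_1$. For $p\in[1,\infty)$, set
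$$
R_n(f_n,d,\beta,L)=\sup_{f\in\Sigma(d,\beta,L)}\{\mathsf E_f\|f_n-f\|_p^p\}^{1/p}.
$$
Without constraints, the minimax rate is $\varphi_n(d,\beta)=n^{-\beta/(d+2\beta)}$; see [3, 4]. Let $r_n^{\mathrm c}(d,\beta,L)$ be the infimum of the risk over coherent procedures, which may be tuned to $d$, $\beta$, $L$ and $p$.

**Theorem 1.** *For every $d\ge1$ and $\beta>0$, there is a constant $L_0(d,\beta)$ such that the following hold for $L\ge L_0(d,\beta)$.*

1. *If $p\in[1,2)$, then $r_n^{\mathrm c}(d,\beta,L)\asymp\varphi_n\{d,\min(\beta,2)\}$.*
2. *If $p=2$ and $\beta<1$, then $r_n^{\mathrm c}(d,\beta,L)\asymp\varphi_n(d,\beta)$. If $p=2$ and $\beta\ge1$, then*
$$
n^{-1/(d+2)}(\ln n)^{-6}\ll r_n^{\mathrm c}(d,\beta,L)\ll n^{-1/(d+2)}(\ln n)^{2}.
$$
3. *If $p\in(2,\infty)$, then $r_n^{\mathrm c}(d,\beta,L)\asymp1/\ln n$.*

For twice differentiable densities, the Dirichlet kernel estimator has mean integrated squared error of order $n^{-4/(d+4)}$. No coherent procedure can do better than $n^{-2/(d+2)}$, up to logarithms.

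Section 2 gives three coherent procedures that achieve the upper bounds. Section 3 contains the lower bounds and the existence of an implicit bandwidth. Section 4 treats copulas, and Section 5 concludes. All proofs are in the appendices.

Throughout, $u\ll v$ means that $u\le Cv$ for all large $n$, and $u\asymp v$ means that $u\ll v\ll u$. Constants may depend on $d$, $\beta$, $L$ and $p$. They never depend on $n$, on a bandwidth, or on the procedure.

## 2. Minimax results

The formula $s_j=e^{y_j}/(e^{y_1}+\dots+e^{y_D})$ identifies the interior of $\mathcal S_d$ with $\mathcal E=\mathbb R^D/\mathbb R\mathbf 1$. A sample becomes an $n\times D$ array whose rows $Y_1,\dots,Y_n$ are each defined up to an additive constant. Taking a subcomposition amounts to keeping some columns.

Each estimate below is the conditional density, given the data, of the class in $\mathcal E$ of a random vector $Z$. All auxiliary variables are independent. The index $I$ is uniform on $\{1,\dots,n\}$, the $G_j$ are standard Gaussian, and the $V_j$ are uniform on $[0,1]$.

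**Procedure A.** For $h\in(0,1]$, put $Z_j=Y_{Ij}+hG_j$. This is the logistic-normal kernel estimator of [2, 6] with a scalar bandwidth.

**Procedure B.** Let $\beta\le1$, $\alpha=(1+\beta)/2$ and $h=2^{-k}$ with $k\ge1$. For $l\in\{1,\dots,k\}$, cut $\mathbb R$ into intervals of length $2^{\alpha l}$ with a uniformly random origin. Let $W_l$ be the step function that takes independent uniform values in $[0,1]$ on these intervals. With $x=(1-h)Y_I$, put
$$
Z_j=x_j+hV_j+\sum_{l=1}^k2^lh\,W_l(x_j).
$$
Large log-ratios are thus smoothed more than small ones.

**Procedure C.** For $\lambda>0$, let $\psi(x)=\int_0^x\mathbf 1\{\lfloor t/\lambda\rfloor\text{ is even}\}\,dt$. Given $y,y'\in\mathbb R^D$ and $S$ uniform on $[0,2\lambda]$, define
$$
(y\star y')_j=y'_j+\psi(y_j-y'_j+S).
$$
Let $k$ be the least integer with $2^k>p$, and form $\lfloor n/2^k\rfloor$ disjoint blocks of $2^k$ observations. Pick a block at random and merge its rows with $\star$ along a complete binary tree, using a new $S$ at each node. Finally, add $hG_j$ to coordinate $j$.

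For large $\lambda$, the operation $\star$ usually returns one of its arguments, yet it pulls extreme observations towards the others. It is modeled on Harris's colliding particles [13].

In each case, the law of the class of $Z$ does not depend on the representatives chosen for the rows. Moreover, $Z_j$ is computed by one rule from column $j$, shared randomness and private noise. All three procedures are therefore coherent.

**Proposition 1.** *Let $d\ge1$ and $\beta,L>0$.*

(a) *If $p\in[1,2)$, Procedure A has risk $\ll h^{\min(\beta,2)}+(nh^d)^{-1/2}$.*

(b) *If $p=2$ and $\beta\le1$, Procedure B has risk $\ll\kappa h^\beta+\kappa^{d/2}(nh^d)^{-1/2}$, where $\kappa=1$ if $\beta<1$ and $\kappa=k$ if $\beta=1$.*

(c) *If $p>2$, Procedure C with $h=n^{-1/(8d)}$ and $\lambda=c\ln n$ has risk $\ll1/\ln n$ for small enough $c>0$.*

The proof is given in Appendix A. The upper bounds in Theorem 1 follow by balancing terms. For $p=2$ and $\beta\ge1$, use the inclusion $\Sigma(d,\beta,L)\subset\Sigma(d,1,L')$, valid for some $L'$, and take $h\asymp n^{-1/(d+2)}\ln n$.

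## 3. Non-minimaxity results

The first result says that every coherent procedure is subject to the bias–variance trade-off of a kernel estimator with a deterministic bandwidth.

**Proposition 2.** *For every $n$ and every coherent procedure, there is a number $h_n\in(0,1]$ such that, simultaneously for all $d\ge1$, $\beta>0$, $p\ge1$ and $L\ge L_0(d,\beta)$,*
$$
R_n(f_n,d,\beta,L)\ge c(d,\beta)\min\big\{1,\ h_n^{\min(\beta,2)}+(nh_n^d)^{-1/2}\big\},
$$
*where $c(d,\beta)>0$ depends only on $d$ and $\beta$.*

For $p\ge2$, there is a second obstruction, located near the boundary of the simplex.

**Proposition 3.** *Let $d\ge1$, $\beta>0$ and $L\ge L_0(d,\beta)$.*

(a) *If $p>2$, then $r_n^{\mathrm c}(d,\beta,L)\gg1/\ln n$.*

(b) *If $p=2$, then $r_n^{\mathrm c}(d,\beta,L)\gg n^{-1/(d+2)}(\ln n)^{-6}$.*

The proofs are given in Appendices B and C. Minimizing over $h_n$ in Proposition 2 gives the remaining lower bounds in Theorem 1.

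**Remark 1.** By Propositions 1(a) and 2, the maximal $L^1$ risk of any coherent procedure is matched, up to constants, by one logistic-normal kernel estimator. The same bandwidth works for every dimension and every smoothness.

If a sequence of coherent procedures attains the rate $\varphi_n(d,\beta)$, then $\beta\le2$ and $h_n\asymp n^{-1/(d+2\beta)}$. It can be minimax for another pair $(d',\beta')$ only if $d'+2\beta'=d+2\beta$. In particular, the adaptation discussed in [4, Remark 2] has no coherent counterpart. The risk also stays bounded away from zero in every dimension $d'\ge d+2\beta$. For example, a coherent method that is optimal for two parts and $\beta=2$ cannot be uniformly consistent for six parts.

**Remark 2.** The proofs begin with de Finetti's theorem, which shows that the coordinates of a draw from the estimate are conditionally independent, each depending on its own column. A similar argument is known for shareable no-signalling correlations [16]. Small bias then forces all coordinates to copy the same observation. This step is a version, on the circle, of the Friedgut–Kalai–Naor theorem [9], which underlies Kalai's quantitative form of Arrow's theorem [14]. It remains to show that a procedure which copies observations cannot cancel their noise.

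**Remark 3.** Proposition 2 uses only infinitely differentiable densities supported away from the boundary. In contrast, Proposition 3 is driven by rare samples containing an observation very close to the boundary. It concerns the risk as defined in [4], and makes no claim about convergence in probability.

## 4. Coherence under marginalization

Consider now procedures that assign a probability density on $(0,1)^d$ to each sample in $(0,1)^d$, for every $d$. Call such a procedure *marginally coherent* if it commutes with selecting and reordering coordinates. Examples include averages of product probability kernels with a common bandwidth, and the Bernstein and empirical beta copula densities [20, 22].

For $d\ge2$ and fixed $\rho\in(0,1/2]$, define three copula densities by
$$
c_0(x)=1,\qquad c_\pm(x)=1+2\rho\sin\{2\pi(x_1\pm x_2)\}.
$$

**Proposition 4.** *Every sequence of marginally coherent procedures satisfies*
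$$
\liminf_{n\to\infty}\ n^{2/(d+4)}\max_{f\in\{c_0,c_+,c_-\}}\mathsf E_f\|f_n-f\|_1\ge c(d,\rho)>0.
$$
*The rate $n^{-2/(d+4)}$ is attained by a marginally coherent procedure, uniformly over densities whose derivatives of order at most two are bounded by a given constant.*

The proof is given in Appendix D. Thus the second-order kernel rate cannot be improved even if the truth is known to be one of three analytic densities.

## 5. Conclusion

Subcompositional coherence costs nothing in rate when $p<2$ and $\beta\le2$, or when $p=2$ and $\beta<1$, provided that a single dimension and a known smoothness are targeted. At $(p,\beta)=(2,1)$, its cost is at most logarithmic. Everywhere else, it costs a power of $n$. This gives a decision-theoretic reason to use incoherent methods, such as the Dirichlet kernel estimator.

Some questions remain open. The logarithmic factors for $p=2$ and $\beta\ge1$ have not been matched, and small Hölder radii are not covered by Theorem 1. The lower bounds also use the fact that a procedure is defined and exactly coherent for any number of parts. It would be useful to quantify what is gained by bounding that number, or by requiring only approximate coherence, as advocated in [11, 12].

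## Appendix A. Proof of Proposition 1

Give $\mathcal E$ the Lebesgue measure of the coordinates $y_j-y_D$, $j\le d$, and set
$$
|y|=\max_jy_j-\min_jy_j,\qquad N(y)=\sum_{j=1}^D\Big(\max_ky_k-y_j\Big).
$$
Then $|\cdot|$ is a norm, $N$ is sublinear, and $|y|\le N(y)\le d|y|$. The Jacobian of $y\mapsto s$ is $J=s_1\cdots s_D\asymp e^{-N}$. Writing $g=fJ$ and $g_n=f_nJ$ for the densities on $\mathcal E$, one has
$$
\|f_n-f\|_p^p\asymp\int_{\mathcal E}|g_n-g|^pe^{(p-1)N}.\tag{A.1}
$$

Densities in $\Sigma(d,\beta,L)$ have uniformly bounded derivatives of order at most $m$ [4, Remark A1]. The map $y\mapsto s$ has bounded derivatives, and each derivative of $J$ is $O(J)$. Hence, with $\gamma=\min(\beta,2)$,
$$
g\ll e^{-N},\qquad|g(y+v)+g(y-v)-2g(y)|\ll|v|^\gamma e^{C|v|-N(y)}.\tag{A.2}
$$
If $\beta\le1$, the second bound also holds for $|g(y+v)-g(y)|$.

### A.1. Procedure A

Let $\phi_h$ be the density on $\mathcal E$ of $h(G_1,\dots,G_D)$. By (A.2) and the symmetry of $\phi_h$,
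$$
|g*\phi_h-g|\ll h^\gamma e^{-N},\qquad\operatorname{var}g_n\le n^{-1}g*\phi_h^2\ll(nh^d)^{-1}e^{-N}.\tag{A.3}
$$
For $p<2$, Jensen's inequality bounds the centered $p$th moment by $(\operatorname{var}g_n)^{p/2}$. Since $e^{(p/2-1)N}$ is integrable, (a) follows from (A.1). $\square$

### A.2. Procedure B

Put $a_l=2^{\alpha l}$ for $l\ge0$. The density $\tilde g$ of $(1-h)Y_1$ satisfies, for $|v|\le2$,
$$
\tilde g\ll e^{-(1+h)N},\quad|\tilde g-g|\ll h^\beta(1+N)e^{-N},\quad|\tilde g(\cdot-v)-\tilde g|\ll|v|^\beta e^{-N}.\tag{A.4}
$$

*Variance.* Let $K_x$ be the density of $Z$ given $x$. It is supported on $\{z:|z-x|\le2\}$. Order the coordinates of $x$, call the successive gaps $r_1,\dots,r_d$, and let $l_j$ be the largest $l\in\{1,\dots,k\}$ with $a_l\le r_j$, or $0$ if there is none.

Condition on the origins and reveal the coordinates of $Z$ from left to right. After the $j$th gap, the next coordinate contains a new uniform variable of width $2^{l_j}h$. Therefore
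$$
\|K_x\|_\infty\le\prod_{j=1}^d(2^{l_j}h)^{-1}\ll\prod_{j=1}^d\{1+h^{-1}(1+r_j)^{-1/\alpha}\}.
$$
Since $N(x)\ge r_1+\dots+r_d$, it follows that
$$
\int e^N\operatorname{var}g_n\ll\frac1n\int\|K_x\|_\infty e^{-hN(x)}dx\ll\frac1n\Big[\int_0^\infty\{1+h^{-1}(1+r)^{-1/\alpha}\}e^{-hr}dr\Big]^d\ll\frac{\kappa^d}{nh^d}.
$$

*Bias.* The intervals of level $l$ induce a partition $\pi_l$ of the labels $1,\dots,D$. The probability $q_l(\pi_l,x)$ of a given partition is $(D/a_l)$-Lipschitz in $x$. The probability $t_l(x)$ of having more than one block is at most $|x|/a_l$.

Given $\pi=(\pi_1,\dots,\pi_k)$, the law of $\zeta_\pi=Z-x$ does not depend on $x$. With $q_\pi=\prod_lq_l(\pi_l,\cdot)$, this gives
$$
\mathsf Eg_n(z)-\tilde g(z)=\sum_\pi\mathsf E\{(q_\pi\tilde g)(z-\zeta_\pi)-(q_\pi\tilde g)(z)\}.
$$
Let $\Pi_l$ consist of those $\pi$ whose highest level with more than one block is $l$, with $l=0$ if there is none. Higher levels only add a constant vector, so $|\zeta_\pi|\le\delta=2^{l+1}h\le2$ on $\Pi_l$. Also, $\sum_{\Pi_l}q_\pi(z)\le(1+|z|)/a_l$.

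Let $B$ be the number of partitions of $D$ labels and $e_j=BD\delta/a_j$, so that $\sum_je_j\ll\delta$. Expanding the product defining $q_\pi$ gives, for $l\ge1$,
$$
\sum_{\pi\in\Pi_l}\sup_{|v|\le\delta}|q_\pi(z-v)-q_\pi(z)|\le\{t_l(z)+e_l\}\prod_{j\ne l}(1+e_j)-t_l(z)\ll\frac{\delta(1+|z|)}{a_l}.
$$
For $l=0$, the sum is at most $\prod_j(1+e_j)-1\ll\delta$. Together with (A.4), these bounds yield
$$
|\mathsf Eg_n-g|\ll\sum_{l=0}^k(2^lh)^\beta2^{-\alpha l}(1+N)e^{-N}\ll\kappa h^\beta(1+N)e^{-N}.
$$
Part (b) follows from (A.1). $\square$

### A.3. Procedure C

Let $q\ll e^{-\theta N}$ be a probability density on $\mathcal E$. Write $q\star q$ for the law of $y\star y'$ when $y,y'$ are independent with density $q$. The first step is to show that this law has a density and that, for $0<\theta'<\theta$,
$$
|q\star q-q|\ll\lambda^{-1}e^{-\theta'N}.\tag{A.5}
$$

Use representatives with last coordinate $0$. For fixed $S$, the map $(y,y')\mapsto(z,w)=(y\star y',y-y')$ is a composition of shears, so it preserves Lebesgue measure. Hence
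$$
(q\star q)(z)=\int\mathsf E_S\{q(y)q(y')\}\,dw,\qquad q(z)=\int\tfrac12\{q(z)q(z-w)+q(z+w)q(z)\}\,dw.
$$
If all the $w_j+S$ lie in one interval where $\psi$ has slope $1$, then $(y,y')=(z,z-w)$. If they lie in one interval where it has slope $0$, then $(y,y')=(z+w,z)$. Each case has probability $(1-|w|/\lambda)_+/2$.

The map $(a,b)\mapsto b+\psi(a-b+S)$ is nondecreasing in both arguments and commutes with adding a common constant. Thus $z_l-z_j\le\max(y_l-y_j,y'_l-y'_j)$ for all $j,l$, and so
$$
N(y)+N(y')\ge\max\{N(z),|w|\}.
$$
This inequality also holds for the pairs $(z,z-w)$ and $(z+w,z)$. The two integrands therefore differ by $\ll\lambda^{-1}|w|e^{-\theta'N(z)-(\theta-\theta')|w|}$, which proves (A.5).

Apply (A.5) $k$ times, and then (A.3). For a fixed $\theta\in(1-1/p,1)$, this gives
$$
|\mathsf Eg_n-g|\ll(\lambda^{-1}+h^\gamma)e^{-\theta N}.
$$
By (A.1), the bias is $\ll\lambda^{-1}+h^\gamma$.

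Since $0\le\psi(x)-x/2\le\lambda/2$, the merged vector of a block is within distance $k\lambda/2$ of the average of its rows. The density on $\mathcal S_d$ produced by that block is therefore bounded by
$$
Ch^{-d}\exp\Big\{C\lambda+2^{-k}\sum_{i\in\text{block}}N(Y_i)\Big\}.
$$
As $2^k>p$, the $p$th moment of this bound is $\ll h^{-dp}e^{Cp\lambda}$. The blocks are independent, so the Marcinkiewicz–Zygmund inequality shows that the stochastic error is $\ll n^{-1/2}h^{-d}e^{C\lambda}$. This proves (c). $\square$

## Appendix B. Proof of Proposition 2

Fix $n$ and a coherent procedure. Write $T$ for the estimate, viewed as a probability measure on $\mathcal E$ that depends on the columns $u_1,\dots,u_D\in\mathbb R^n$.

**Lemma B1.** *There is a random Markov kernel $Q_\omega$ from $\mathbb R^n$ to $\mathbb R$ with the following property. For every $D\ge2$ and almost every $(u_1,\dots,u_D)$, the measure $T$ is the law of the class of $(Z_1,\dots,Z_D)$, where, given $\omega$, the $Z_j$ are independent with laws $Q_\omega(u_j,\cdot)$.*

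**Proof.** Let $U_1,U_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. Apply the procedure to the columns $U_1,\dots,U_k,0$, and represent a draw from the estimate as $(Z_1,\dots,Z_k,0)$. By coherence, the laws of $(U_j,Z_j)_{j\le k}$ are consistent in $k$ and invariant under permutations.

By de Finetti's theorem [15], the resulting infinite sequence is conditionally i.i.d. given a random probability measure $\omega$ on $\mathbb R^n\times\mathbb R$. The law of large numbers shows that the first marginal of $\omega$ is almost surely standard Gaussian. Let $Q_\omega$ be a jointly measurable disintegration of $\omega$ over that marginal. Deleting the zero column, by coherence again, proves the lemma. $\square$

Write $\mathsf E_\omega$ for conditional expectation given $\omega$. For a density $\mu$ on $\mathbb R$ and $a\in\mathbb R^n$, call $(U,Z)$ a *$\mu$-pair shifted by $a$* if $U-a\sim\mu^{\otimes n}$ independently of $\omega$, and $Z\sim Q_\omega(U,\cdot)$. The shift is $0$ unless specified, and different pairs are independent given $\omega$. The coordinates of $U$ are denoted $U(i)$.

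The columns of $D$ unshifted $\mu$-pairs form a sample from the density
$$
g_\mu(y)=\int\prod_{j=1}^D\mu(y_j+x)\,dx
$$
on $\mathcal E$. Put $f_\mu=g_\mu/J$.

Let $\chi(x)=\exp(2\pi\mathrm ix)$. For a $\mu$-pair, define
$$
\xi_i=Z-U(i),\qquad a_{t,i}=\mathsf E_\omega\chi(t\xi_i),\qquad\delta_t(\mu)=1-\mathsf E\sum_{i=1}^n|a_{t,i}|^2.
$$
Call $\mu$ *$t$-uniform* if $tU(1)$ is uniform modulo $1$. In that case $\sum_i|a_{t,i}|^2\le1$, by Bessel's inequality.

Fix a $C^\infty$ density $\nu_0$ supported in $[0,1]$. Call $\nu$ *admissible* if it is the convolution of $\nu_0$ with a probability measure on $[0,3]$. Finally, let $\varepsilon$ be any upper bound on $R_n(f_n,d,\beta,L)$. It also bounds the $L^1$ risk, because $\mathcal S_d$ has volume at most $1$.

**Lemma B2.** *If $L_0(d,\beta)$ is large enough and $L\ge L_0(d,\beta)$, the following hold for every $n$.*

(a) *If $\nu$ is admissible and $t$-uniform with $t\ge1$, then $\delta_t(\nu)\le3t^\beta\varepsilon$.*

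(b) *Let $\mu$ be $1$-, $t$- and $(1+t)$-uniform, and let $I=I(\omega)$ maximize $|a_{1,i}|$. Then, for an absolute constant $C$,*
$$
\mathsf E(1-|a_{1,I}|^2)\le C\delta_1(\mu),\qquad\mathsf E(1-|a_{t,I}|^2)\le C\{\delta_1(\mu)+\delta_t(\mu)+\delta_{1+t}(\mu)\}.
$$

(c) *Let $\nu$ be admissible and $1$-uniform, and let $K\ge1$ be an integer. If an index $I=I(\omega)$ satisfies $\mathsf E|a_{k,I}|^2\ge1/2$ for $k=1,\dots,K$, then $\varepsilon\ge c(d)\min\{1,(K^d/n)^{1/2}\}$.*

### B.1. Proof of Proposition 2 assuming Lemma B2

Let $\nu$ be the convolution of $\nu_0$ with the uniform law on $[0,1]$. It is $k$-uniform for every integer $k\ge1$. Let $I$ maximize $|a_{1,i}|$, put $\Lambda_k=\mathsf E|a_{k,I}|^2$, and let $K$ be the least $k\ge1$ with $\Lambda_k<1/2$. None of these objects depends on $d$, $\beta$, $L$ or $p$.

If there is no such $k$, part (c) gives $\varepsilon\ge c(d)$, and any $h_n$ will do. Otherwise, set $h_n=1/K$. For two independent pairs, $1-\Lambda_k=2\,\mathsf E\sin^2\{\pi k(\xi_I-\xi'_I)\}$. Parts (a) and (b) therefore give
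$$
\tfrac12<1-\Lambda_K\le K^2(1-\Lambda_1)\le3CK^2\varepsilon,\qquad\tfrac12<1-\Lambda_K\le9C(K+1)^\beta\varepsilon.
$$
Thus $\varepsilon\ge c\,h_n^{\min(\beta,2)}$, which suffices if $K=1$. If $K\ge2$, part (c) applied to $K-1$ supplies the other term. $\square$

### B.2. Proof of Lemma B2

**Proof of Part (a).** With $\rho=t^{-\beta}/2$, consider the density
$$
g(y)=g_\nu(y)\,[1+2\rho\sin\{2\pi t(y_1-y_2)\}].
$$
The function $g_\nu$ is supported in $\{|y|\le4\}$, and its derivatives are bounded uniformly over admissible $\nu$. Hence $g/J$ and $f_\nu$ belong to $\Sigma(d,\beta,L_0)$ for some $L_0$ independent of $t$ and $\nu$. The mean of $\sin\{2\pi t(y_1-y_2)\}$ under $g$ is $\rho$.

The likelihood ratio of a sample from $g$ with respect to a sample from $g_\nu$ is
$$
\sum_{\alpha\in\{-1,0,1\}^n}\rho^{\|\alpha\|_1}\,\mathrm i^{\alpha_1+\dots+\alpha_n}\,\chi\{-t\alpha\cdot(U_1-U_2)\}.
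$$
Put $b_\alpha=\mathsf E_\omega\chi(tZ-t\alpha\cdot U)$, so that $\sum_\alpha|b_\alpha|^2\le1$. By Lemma B1,
$$
\mathsf E_g\int\chi\{t(z_1-z_2)\}\,T(dz)=\sum_\alpha\rho^{\|\alpha\|_1}\,\mathrm i^{\alpha_1+\dots+\alpha_n}\,\mathsf E|b_\alpha|^2.\tag{B.1}
$$

Take imaginary parts, writing $\delta=\delta_t(\nu)$. The basis vectors $\alpha=\mathbf e_i$ contribute $\rho(1-\delta)$. The other terms with $\|\alpha\|_1\le2$ contribute at most $0$, and the rest at most $\rho^3\delta$. Since the sine is bounded by $1$, it follows that $\varepsilon\ge(\rho-\rho^3)\delta\ge3\rho\delta/4$. $\square$

**Proof of Part (b).** Work conditionally on $\omega$, at any one of the three frequencies $s$. Put
$$
\zeta_i=\chi\{sU(i)\},\quad F=\sum_ia_{s,i}\zeta_i,\quad\delta=1-\sum_i|a_{s,i}|^2,\quad V=|F|^2-(1-\delta).
$$
As $\|\chi(sZ)-F\|_2^2=\delta$ and $|\chi(sZ)|=1$, one has $\|V\|_1\le3\sqrt\delta$. Also,
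$$
\|V\|_2^2=\sum_{i\ne j}|a_{s,i}|^2|a_{s,j}|^2\ge1-2\delta-\max_i|a_{s,i}|^2.
$$

Bonami's inequality [17, Chapter 9] states that a real polynomial $P$ of degree two in independent fair signs satisfies $\mathsf EP^4\le81(\mathsf EP^2)^2$. Multiplying the $\zeta_i$ by such signs does not change the law of $V$. Applying the inequality conditionally on the $\zeta_i$ gives $\|V\|_4^4\le324\|V\|_2^4$. Hölder's inequality then gives $\|V\|_2\le18\|V\|_1$. Consequently,
$$
\kappa_s:=1-\max_i|a_{s,i}|^2\le C\delta.
$$
Taking $s=1$ proves the first claim.

Let $I,j,k$ be maximizers at the frequencies $1,t,1+t$, respectively. At each frequency $s$, the variable $\chi(sZ)$ is within $\sqrt{2\kappa_s}$, in $L^2$, of a unimodular multiple of the corresponding $\zeta$. Since $\chi(Z)\chi(tZ)=\chi\{(1+t)Z\}$, there is a constant $c$ with $|c|=1$ and
$$
\big\|\chi\{U(I)+tU(j)\}-c\,\chi\{(1+t)U(k)\}\big\|_2\le\sqrt{2\kappa_1}+\sqrt{2\kappa_t}+\sqrt{2\kappa_{1+t}}.
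$$
If $I\ne j$, the two functions are orthogonal, so $\kappa_1+\kappa_t+\kappa_{1+t}\ge1/3$. In either case, $1-|a_{t,I}|^2\le3(\kappa_1+\kappa_t+\kappa_{1+t})$. Taking expectations proves the second claim. $\square$

**Proof of Part (c).** The aim is to build a bounded, data-dependent test function that detects the sampling noise in $T$. It is based on the classical device of imaginary Riesz products.

*The test function.* For $x\in\mathbb R$, let $c(x)=\lfloor Kx\rfloor\bmod K$ be its cell. Let $\sigma(x)$ be $1$ if the fractional part of $Kx$ is below $1/2$, and $-1$ otherwise. For $y\in\mathbb R^D$, put
$$
m(y)=\big(c(y_j)-c(y_D)\big)_{j\le d}\in\mathbb Z_K^d,\qquad\eta(y)=\sigma(y_1)\sigma(y_2).
$$
Take $D$ $\nu$-pairs and independent uniform variables $\tau_1,\dots,\tau_D,v$ on $[0,1]$. Set
$$
Y'_{ij}=U_j(i)+\tau_j,\qquad Z'_j=Z_j+\tau_j+v,\qquad S_m=\{i:m(Y'_i)=m\}.
$$
For $M\ge1$ and $\theta=M^{-1/2}$, define
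$$
W_m=\mathbf 1\{\#S_m\le M\}\operatorname{Im}\prod_{i\in S_m}\{1+\mathrm i\theta\eta(Y'_i)\},\qquad\Xi=\mathsf E\{\eta(Z')W_{m(Z')}\}.
$$
After averaging over $v$, the variable $\eta(Z')W_{m(Z')}$ depends on $Z$ only through its class in $\mathcal E$. This function is bounded by $\sqrt e$. Its integral against $g_\nu$ is zero, because a uniform variable has a fair sign independent of its cell. Hence
$$
\Xi\le\sqrt e\ \mathsf E_{f_\nu}\|f_n-f_\nu\|_1\le\sqrt e\,\varepsilon.\tag{B.2}
$$

*Remainder terms.* Let $\mathcal F$ be generated by $\omega$, $v$ and all the cells $c(Y'_{ij})$. For nonempty $S\subset\{1,\dots,n\}$ and $j\in\{1,2\}$, put
$$
x_S=\mathsf E\Big[\eta(Z')\,\mathbf 1\{S\subset S_{m(Z')}\}\prod_{i\in S}\eta(Y'_i)\,\Big|\,\mathcal F\Big],
$$
$$
H_j(S)=\sum_{l\in\mathbb Z_K}\Big(\mathsf E\Big[\sigma(Z'_j)\,\mathbf 1\{c(Z'_j)=l\}\prod_{i\in S}\sigma(Y'_{ij})\,\Big|\,\mathcal F\Big]\Big)^2.
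$$
Given $\mathcal F$, the columns are independent and the signs $\sigma(Y'_{ij})$ are independent and fair. Bessel's inequality gives $\sum_SH_j(S)\le1$.

Fix $i\in S$. Given $\mathcal F$, the event $S\subset S_{m(Z')}$ is either empty or the disjoint union over $l$ of the events $\{c(Z'_j)=c(Y'_{ij})+l\text{ for all }j\}$. Factor over the columns and bound the factors with $j\ge3$ by $1$. This yields
$$
|x_S|\le\tfrac12\{H_1(S)+H_2(S)\},\qquad\sum_S|x_S|\le1.
$$
With $n_i=\#S_{m(Y'_i)}$, expanding $W_m$ now gives
$$
\Xi\ge\theta\sum_i\mathsf Ex_{\{i\}}-\theta\sum_i\mathsf E\big[|x_{\{i\}}|\mathbf 1\{n_i>M\}\big]-\theta^3.\tag{B.3}
$$
The variable $H_j(S)$ depends only on $\omega$, $v$ and the cells of column $j$. These are independent of $(m(Y'_i))_{i\le n}$. The second sum in (B.3) is therefore at most $\mathsf P(n_1>M)\le(1+n/K^d)/M$.

*Main term.* Let $E_{i,l}=\{c(Z'_1)=c(Y'_{i1})+l\}$ and
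$$
A_{i,l}=\mathsf E\{\sigma(Z'_1)\sigma(Y'_{i1})\mathbf 1_{E_{i,l}}\mid\omega,v\},\qquad B_{i,l}=\mathsf P(E_{i,l}\mid\omega,v).
$$
Then $|A_{i,l}|\le B_{i,l}$ and $\sum_lB_{i,l}=1$. The columns are i.i.d. given $(\omega,v)$, so
$$
\sum_i\mathsf Ex_{\{i\}}=\mathsf E\sum_{i,l}A_{i,l}^2B_{i,l}^{D-2}\ge\mathsf E\max_l|A_{I,l}|^D\ge\Big(\mathsf E\sum_lA_{I,l}^2\Big)^D.\tag{B.4}
$$

Let $w_k$ be the Fourier coefficients of the $1$-periodic function $\sigma\mathbf 1\{c=0\}$. For $K/2\le|k|\le K$,
$$
|w_k|=\frac{2\sin^2\{\pi k/(2K)\}}{\pi|k|}\ge\frac1{\pi K}.
$$
Averaging over $\tau_1$ gives $A_{i,l}=K\sum_k|w_k|^2a_{k,i}\,\chi\{k(v-l/K)\}$. By Parseval's identity in $v$,
$$
\mathsf E\sum_lA_{I,l}^2=K^3\sum_k|w_k|^4\,\mathsf E|a_{k,I}|^2\ge\frac1{2\pi^4}.
$$
Put $c_*=(2\pi^4)^{-D}$ and $M=2(2+n/K^d)/c_*$. Then (B.3) and (B.4) give $\Xi\ge c_*M^{-1/2}/2$, and (B.2) completes the proof. $\square$

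## Appendix C. Proof of Proposition 3

The notation of Appendix B is retained. One may assume that $\varepsilon\le1$.

The following *stationarity property* will be used. Let $(U,Z)$ and $(U',Z')$ be $\mu$-pairs shifted by $a$. For finitely many nonnegative measurable functions $\phi$, the joint law of the variables
$$
\mathsf E_\omega\,\phi(U-a,U'-a,Z-Z')
$$
does not depend on $a$. Indeed, adding $a$ to every column does not change the compositions. For an infinite sequence of such pairs, the law of $(U_j-a,Z_j-Z_1)_{j\ge1}$ is therefore free of $a$. The displayed variables are almost sure limits of averages computed from this sequence.

**Lemma C1.** *For every density $\mu$ with finite variance, there is an index $I=I(\omega)$ such that two $\mu$-pairs satisfy*
$$
\mathsf E\min\{1,(\xi_I-\xi'_I)^2\}\le C(\mu,\beta)\,\varepsilon.
$$

**Proof.** Fix $t\in[1,2]$. Let $\nu$ be the convolution of $\nu_0$ with the uniform laws on $[0,1/s]$ for $s=1,t,1+t$. By Lemma B2(a), $\delta_s(\nu)\ll\varepsilon$ at these three frequencies. The first step is to prove that, uniformly in $t$,
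$$
\delta_s(\mu*\nu)\ll\delta_s(\nu).\tag{C.1}
$$

Let $F(y)=\int\chi\{s(z_1-z_2)\}\,T(dz)$ for the two-part sample with log-ratios $y\in\mathbb R^n$. By Lemma B1,
$$
\iint F(u-u')\phi(u)\overline{\phi(u')}\,du\,du'\ge0\qquad\text{for all }\phi\in L^1(\mathbb R^n).
$$
By Bochner's theorem [8, Chapters 3–4], a bounded function with this property agrees almost everywhere with $y\mapsto\int\chi(x\cdot y)\,\Gamma(dx)$ for some finite positive measure $\Gamma$. Here $\Gamma$ has mass at most $1$. With $\Phi(x)=|\int\chi(xu)\nu(u)\,du|^2$, one finds
$$
\delta_s(\nu)=1-\int\sum_ip_i\,d\Gamma,\qquad p_i(x)=\Phi(x_i-s)\prod_{j\ne i}\Phi(x_j).
$$

Let $P_k$ be the coefficient of $z^k$ in $\prod_j\{\Phi(x_j)+z\Phi(x_j-s)\}$. Bessel's inequality gives $\Phi(x)+\Phi(x-s)\le1$, so $P_0+P_1+P_2\le1$. Moreover, $\sum_ip_i=P_1$ and $\sum_{i\ne j}p_ip_j=2P_0P_2$. Hence
$$
\max_ip_i\ge\sum_ip_i^2\ge P_1^2-(1-P_1)^2=1-2(1-P_1).
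$$

Let $\Phi'$ and $p'_i$ be the corresponding quantities for $\mu*\nu$. Since $1-\Phi(x)\gg\min(1,x^2)$ and $\mu$ has finite variance, $1-\Phi'\ll1-\Phi$. For numbers $b_j\in[0,1]$, one has $1-\prod_j(1-b_j)\asymp\min(1,\sum_jb_j)$. Thus $1-p'_i\ll1-p_i$, and
$$
1-\sum_ip'_i\le1-\max_ip'_i\ll1-\sum_ip_i.
$$
Integration against $\Gamma$ proves (C.1).

Now put $\kappa_t=\min_i(2-|a_{1,i}|^2-|a_{t,i}|^2)$. For $(\mu*\nu)$-pairs, Lemma B2(b) gives $\mathsf E\kappa_t\ll\varepsilon$. Such a pair is a mixture of shifted $\mu$-pairs, and $1-|a_{s,i}|^2$ is a conditional variance. The variance of a mixture is at least the mean of the variances. By stationarity, the bound $\mathsf E\kappa_t\ll\varepsilon$ therefore holds for $\mu$-pairs too.

For $\mu$-pairs, let $I$ maximize $|a_{1,i}|$. If the minimum defining $\kappa_t$ is attained at some $i\ne I$, then $\chi\{U(I)-U(i)\}$ is within $2\sqrt{2\kappa_t}$ of a constant in conditional $L^2$. This forces $\kappa_t\ge c(\mu)>0$. So $1-|a_{t,I}|^2\ll\kappa_t$ in all cases. Integrate over $t\in[1,2]$ and use
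$$
\int_1^2\{1-\cos(2\pi tx)\}\,dt\gg\min(1,x^2).\qquad\square
$$

### C.1. Moving one observation towards the boundary

From now on, let $A=d+\beta+2$ and $\mu(x)=Ae^x(1+e^x)^{-A-1}$. Then $|\mu'|\le A\mu$ and
$$
f_\mu(s)=A^D\int_0^\infty t^d\prod_{j=1}^D(1+ts_j)^{-A-1}\,dt.
$$
Because $\max_js_j\ge1/D$, one may differentiate $\lceil\beta\rceil$ times under the integral, with uniform bounds. Thus $f_\mu\asymp1$, and $f_\mu\in\Sigma(d,\beta,L_0)$ after enlarging $L_0$. In particular, $g_\mu\asymp e^{-N}$, and a single log-ratio has density $\asymp e^{-|x|}$.

Let $(U,Z)$ and $(U',Z')$ be $\mu$-pairs shifted by $r\mathbf e_i$ and $r'\mathbf e_i$, with $r\ge r'$. Then, for every real $b$,
$$
\mathsf P(Z-Z'\ge b)^p\ll e^{r-r'-(p-1)b}.\tag{C.2}
$$
Indeed, the set $B=\{s:\ln(s_1/s_2)\ge b\}$ has volume at most $e^{-b}$. Hölder's inequality and $\varepsilon\le1$ give $\mathsf E_{f_\mu}T(B)^p\ll e^{-(p-1)b}$. By coherence, $T(B)$ depends only on the difference of the first two columns. The shifts multiply the density of that difference by at most $Ce^{r-r'}$, and Jensen's inequality gives (C.2).

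For two $\mu$-pairs both shifted by $r\mathbf e_i$, define
$$
v_i(r)=\begin{cases}\mathsf E_\omega\min\{1,(\xi_i-\xi'_i)^2\}&\text{if }p>2,\\ \mathsf E_\omega(\xi_i-\xi'_i)^2&\text{if }p=2,\end{cases}\qquad\varepsilon'=\mathsf E\min_iv_i(0).
$$
These variables have three properties.

- The law of $v_i(r)$ does not depend on $r$, by stationarity.
- One has $v_i(r')\le e^{2A|r-r'|}v_i(r)$, because $|\mu'|\le A\mu$.
- For some constant $\eta_0>0$, at most one index satisfies $v_i(0)\le\eta_0$. This holds because $\xi_i-\xi_j=U(j)-U(i)$ has a fixed nondegenerate law for $i\ne j$.

Fix $\eta\in(0,e^{-2A}\eta_0]$ and set $G_i(r)=\{v_i(r)\le\eta\}$. If $|r-r'|\le1$, the symmetric difference of $G_i(r)$ and $G_i(r')$ is contained in $\{e^{-2A}\eta<v_i(r)\le\eta_0\}$. The probability of this event can be computed at $r=0$. There the events are disjoint in $i$, and each implies $\min_jv_j(0)>e^{-2A}\eta$. Markov's inequality gives
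$$
\sum_i\mathsf P\{G_i(r)\,\triangle\,G_i(r')\}\ll\varepsilon'.\tag{C.3}
$$
For an integer $M\ge1$, the events $E_i=G_i(0)\cap G_i(1)\cap\dots\cap G_i(M)$ are disjoint, and (C.3) implies
$$
\sum_i\mathsf P(E_i)\ge1-CM\varepsilon'.\tag{C.4}
$$

### C.2. Proof of Part (a)

Here $\varepsilon'\ll\varepsilon$ by Lemma C1. Choose $\kappa\in(0,1)$ such that $\theta=(p-1)(1-\kappa)-1>0$, and take $\eta$ small enough that $e^A\eta/\kappa^2<1/4$. Let $m_i(r)$ be the smallest conditional median of $\xi_i$ for a pair shifted by $r\mathbf e_i$.

On $G_i(r)$, the values of $\xi_i$ for pairs shifted by $r\mathbf e_i$ and $(r+1)\mathbf e_i$ differ by more than $\kappa$ with conditional probability at most $e^A\eta/\kappa^2<1/4$. Hence $|m_i(r+1)-m_i(r)|\le\kappa$. It follows that $m_i(M)-m_i(0)\ge-\kappa M$ on $E_i$.

Now take pairs shifted by $M\mathbf e_i$ and $0$. On $E_i$, one has $\xi_i-\xi'_i\ge-\kappa M$ with conditional probability at least $1/4$. Also, $U(i)-U'(i)\ge M-C$ with conditional probability at least $7/8$. By (C.2),
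$$
\mathsf P(E_i)\le8\,\mathsf P\{Z-Z'\ge(1-\kappa)M-C\}\ll e^{-\theta M/p}.
$$
With $M=\lceil2p\theta^{-1}\ln n\rceil$, inequality (C.4) becomes $1-CM\varepsilon\le C/n$. Thus $\varepsilon\gg1/\ln n$. $\square$

### C.3. Proof of Part (b)

Suppose that the risk is at most $\varepsilon=n^{-1/(d+2)}(\ln n)^{-6}$. A contradiction will be reached for large $n$. Put
$$
\ell=20\ln n,\qquad M=\lfloor1/(\varepsilon\ell^4)\rfloor\le n.
$$
By (C.2), two unshifted pairs satisfy $\mathsf P(|Z-Z'|\ge b)\ll e^{-b/2}$. The variable $U(I)-U'(I)$ also has exponential tails. Splitting at $|\xi_I-\xi'_I|=\ell$ in Lemma C1 gives $\varepsilon'\ll\varepsilon\ell^2$.

*Step 1: the center of $\xi_i$ has almost no drift.* Let $\bar u$ and $\sigma^2$ be the mean and variance of $\mu$. Its zero-bias density [10],
$$
\tilde\mu(x)=\sigma^{-2}\int_x^\infty(u-\bar u)\mu(u)\,du,
$$
satisfies $\tilde\mu(x)\ll(1+|x|)\mu(x)$. Define
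$$
m_i(r)=\int\mathsf E_\omega\{\xi_i\mid U(i)=x\}\,\tilde\mu(x-r)\,dx.
$$
For a pair shifted by $r\mathbf e_i$, differentiation and the Cauchy–Schwarz inequality give
$$
m_i'(r)=\sigma^{-2}\operatorname{cov}_\omega\{\xi_i,U(i)\},\qquad m_i'(r)^2+\mathsf E_\omega\{\xi_i-m_i(r)\}^2\ll v_i(r).\tag{C.5}
$$

The function $\ln^2(s_1/s_2)$ is square integrable on $\mathcal S_d$. The risk bound at $f_\mu$ therefore gives $\mathsf E(Z-Z')^2=2\sigma^2+O(\varepsilon)$ for unshifted pairs. On the other hand, for every $i$,
$$
\mathsf E_\omega(Z-Z')^2=2\sigma^2+4\sigma^2m_i'(0)+v_i(0).
$$
From now on, let $I$ minimize $v_i(0)$. Then $|\mathsf Em_I'(0)|\ll\varepsilon\ell^2$. Outside $G_I(0)$, (C.5) gives $|m_I'(0)|\ll v_I(0)$. Using stationarity, one obtains, for every real $r$,
$$
\Big|\sum_i\mathsf E\{m_i'(r)\mathbf 1_{G_i(r)}\}\Big|\ll\varepsilon\ell^2.
$$
If $|r-r'|\le1$, then $m_i'(r')$ is bounded on $G_i(r)\cup G_i(r')$. Integrating and using (C.3) shows that
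$$
X=\sum_i\sum_{r=0}^{M-1}\{m_i(r+1)-m_i(r)\}\mathbf 1_{G_i(r)}
$$
satisfies $|X|\ll n^2$ and $|\mathsf EX|\ll M\varepsilon\ell^2=o(1)$.

*Step 2: the center stays in a short interval.* Let $\mathcal B$ be the event that, for some $i$ and some integers $0\le r'\le r\le M$, both $G_i(r)$ and $G_i(r')$ occur and $m_i(r)-m_i(r')>\ell$. For a given triple, this implies that $Z-Z'\ge r-r'+\ell-C$ with conditional probability at least $1/2$, by (C.5) and Chebyshev's inequality. Hence (C.2) gives
$$
\mathsf P(\mathcal B)\ll n^3e^{-\ell/2}=n^{-7}.
$$

For each $i$, split the integers $r\in[0,M]$ at which $G_i(r)$ occurs into maximal runs. Outside $\mathcal B$, each run contributes at most $\ell+C$ to $X$. By (C.3), the expected total number of runs other than $\{0,\dots,M\}$ is $\ll M\varepsilon\ell^2\le\ell^{-2}$. With $E=(\bigcup_iE_i)\setminus\mathcal B$, Step 1 and (C.4) now give
$$
\mathsf P(E)=1-o(1),\qquad\mathsf E[\{m_I(M)-m_I(0)\}\mathbf 1_E]\ge-o(1).
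$$

On $E$, one has $m_I(M)-m_I(0)\le\ell$. By Markov's inequality, with probability at least $1/2$, the event $E$ occurs and $m_I(M)-m_I(0)\ge-2\ell$. In that case, the values $m_I(0),\dots,m_I(M)$ all lie in $[m_I(M)-\ell,\,m_I(0)+\ell]$, an interval of length at most $4\ell$. At least $M/(5\ell)$ of them lie in one interval of length $1$.

For $a\in\{0,\dots,M\}^D$, put
$$
q_{i,a}=\mathsf P\Big[E_i\cap\Big\{\max_{j,k}|m_i(a_j)-m_i(a_k)|\le1\Big\}\Big],\qquad q_a=\sum_iq_{i,a}\le1.
$$
The preceding paragraph shows that $\sum_aq_a\gg(M/\ell)^D$. Only $O(M\ell^d)$ vectors satisfy $N(a)<\ell$. Letting $\mathcal A$ be the set of the others, one still has
$$
\sum_{a\in\mathcal A}q_a\gg(M/\ell)^D.\tag{C.6}
$$

*Step 3: isolated observations inflate the risk.* Fix $a\in\mathcal A$ and $i$, and take $D$ pairs shifted by $a_1\mathbf e_i,\dots,a_D\mathbf e_i$. Let $B_a=\{y\in\mathcal E:|y-a|\le C_1\}$, and let $O_i$ be the event that row $i$ is the only row in $B_a$.

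Some other row falls in $B_a$ with probability $\ll ne^{-\ell}$, independently of $\omega$. So, for a large constant $C_1$, (C.5) and Chebyshev's inequality show that $O_i$ occurs and $(Z_1,\dots,Z_D)\in B_a$ with conditional probability at least $1/2$ on the event defining $q_{i,a}$. Thus
$$
\mathsf E\{T(B_a)\mathbf 1_{O_i}\}\ge q_{i,a}/2.
$$

On $O_i$, the likelihood ratio of this sample with respect to a sample from $f_\mu$ is $\ll e^{N(a)}$. The events $O_i$ are disjoint, so
$$
\mathsf E_{f_\mu}T(B_a)^2\gg e^{-N(a)}\sum_iq_{i,a}^2\ge e^{-N(a)}q_a^2/n.
$$
As a subset of $\mathcal S_d$, the set $B_a$ has volume $\ll e^{-N(a)}$. The Cauchy–Schwarz inequality gives $\mathsf E_{f_\mu}\int_{B_a}f_n^2\gg q_a^2/n$.

Each point belongs to $O(M)$ of the sets $B_a$. Their union over $\mathcal A$ lies in $\{N\ge\ell-C\}$, which has volume $\ll n^{-10}$ in $\mathcal S_d$. Summing over $a$ and using (C.6), one finds
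$$
\varepsilon^2+n^{-10}\gg\frac1{nM}\sum_{a\in\mathcal A}q_a^2\gg\frac{M^d}{n\ell^{2D}}.
$$
Hence $n\varepsilon^{d+2}\gg\ell^{-6d-2}$. But $n\varepsilon^{d+2}\asymp\ell^{-6d-12}$, a contradiction for large $n$. $\square$

## Appendix D. Proof of Proposition 4

*Upper bound.* Pick an observation at random, add independent uniform variables on $[-h,h]$ to its coordinates, and reflect at the faces of the cube, as in [23]. This procedure is marginally coherent. Its bias is $O(h^2)$ at distance more than $h$ from the boundary, and $O(h)$ on the remaining set, whose volume is $O(h)$. Its variance is $O\{1/(nh^d)\}$. Take $h=n^{-1/(d+4)}$.

*Lower bound.* Constants may now depend on $\rho$. The proof of Lemma B1 applies with uniform columns and no zero column. It represents the estimate as the law of $(Z_1,\dots,Z_d)$ itself. Use pairs based on the uniform density on $(0,1)$, and let $I$ maximize $|a_{1,i}|$.

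Suppose that all three risks are at most $\varepsilon=\kappa n^{-2/(d+4)}$ for some fixed $\kappa>0$ and infinitely many $n$. The proofs of Lemma B2(a) and (b), applied to $c_-$, give $\mathsf E(1-|a_{1,I}|^2)\ll\varepsilon$.

For $c_+$, identity (B.1) holds with $t=1$, with $z_1+z_2$ in place of $z_1-z_2$, and with $b_\alpha^2$ in place of $|b_\alpha|^2$. Given $\omega$, the terms with $\alpha\ne\mathbf e_I$ have total modulus at most $1-|a_{1,I}|^2$. Taking imaginary parts gives
$$
1-C\varepsilon\le\mathsf E\operatorname{Re}(a_{1,I}^2)\le\mathsf E\cos^2(2\pi\xi_I).
$$
Hence $\mathsf E\operatorname{dist}(2\xi_I,\mathbb Z)\le C_2\sqrt\varepsilon$ for some constant $C_2$.

Repeat the proof of Lemma B2(c) at $c_0$, with $d$ columns and $K=\lfloor1/(8C_2\sqrt\varepsilon)\rfloor$. This time, use
$$
Y'_{ij}=2U_j(i)+\tau_j,\qquad Z'_j=2Z_j+\tau_j,\qquad m(y)=\big(c(y_j)\big)_{j\le d},\qquad M=2n/K^d.
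$$
No averaging over $v$ is needed. Inequalities (B.2) and (B.3) remain valid, as does $\sum_S|x_S|\le1$. Only $l=0$ occurs in the main term.

The variables $Z'_1$ and $Y'_{I1}$ lie in different half-cells modulo $1$ with probability at most $2KC_2\sqrt\varepsilon\le1/4$. Thus $\mathsf EA_{I,0}\ge1/2$, and
$$
\sum_i\mathsf Ex_{\{i\}}\ge\mathsf E|A_{I,0}|^d\ge2^{-d}.
$$
The second sum in (B.3) is at most $\mathsf P(\max_in_i>M)$. This tends to $0$ by Chernoff's bound, because $M$ grows like $n^{4/(d+4)}$.

It follows that $\varepsilon^2\gg K^d/n\gg\varepsilon^{-d/2}/n$, with constants independent of $\kappa$. Therefore $\kappa\ge c(d,\rho)>0$. $\square$
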